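# Sharp Perturbation Thresholds for $l_p$ Minimization under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $l_p$ minimization, $0<p\le1$, when a signal is measured with a matrix $\Phi$ and decoded with $\Phi+E$. Let $K$ be the sparsity, $\delta$ the restricted isometry constant of $\Phi$ of order $L\ge2$, and $\varepsilon$ the relative size of $E$ of order $r$, where either $r=L$ or $r\le L\le2K$. We find the threshold $\varepsilon^*$ below which the reconstruction error is controlled by the perturbation actually present in the data and by the tail of the signal. For $L\ge2K$, the condition $\varepsilon<\varepsilon^*$ suffices for every $K$. For $L<2K$, it suffices after a correction that vanishes as $L$ grows. Above the threshold, for large $K$, recovery can fail even when the measurements contain no error. The result weakens the hypothesis of İnce's theorem on general perturbations, removes its restriction on the signal, and allows a partially known support.

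**Key words:** Compressed sensing, $l_p$ minimization, multiplicative noise, restricted isometry property, sharp threshold

## 1 INTRODUCTION

A sparse signal can be rebuilt from few linear measurements if the decoder knows how they were taken. Calibration and modelling errors make this knowledge imperfect. In the completely perturbed model of Herman and Strohmer [2], the decoder receives
$$\hat y=\Phi x+e,\qquad A=\Phi+E, \tag{1.1}$$
where $\Phi\in\mathbb R^{M\times N}$ and both $e$ and $E$ are unknown. İnce [1] proved that nonconvex $l_p$ minimization is stable in this model under a joint condition on $\Phi$ and $E$.

### 1.1 Motivation

The arguments of [1, 2] estimate the restricted isometry constant (RIC) of $A$ and then apply a theorem for unperturbed matrices. This loses information even if the theorem applied is sharp, because it forgets that $A$ is a sum of two separately controlled matrices. We estimate $\Phi$ and $E$ separately and obtain the exact trade-off between them in the limit of large sparsity, for the orders listed in the abstract.

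Section 2 reviews earlier results. Section 3 defines the threshold and proves recovery below it and failure above it. Section 4 gives explicit values and comparisons.

## 2 COMPRESSED SENSING UNDER GENERAL PERTURBATIONS

### 2.1 Notations and Symbols

Unmarked norms are Euclidean, and $x_K$ is a best $K$-term approximation of $x$. The RIC $\delta_L$ is the least $\delta$ such that $(1-\delta)\|u\|^2\le\|\Phi u\|^2\le(1+\delta)\|u\|^2$ for all $L$-sparse $u$. We write $\|E\|^{(r)}$ for the largest spectral norm of an $r$-column submatrix, and $\varepsilon_\Phi^{(r)}=\|E\|^{(r)}/\|\Phi\|^{(r)}$.

Given a known, possibly empty, index set $T$, the decoder is
$$\min\|z_{T^c}\|_p^p\quad\text{subject to}\quad\|\hat y-Az\|\le\eta. \tag{2.1}$$
The vector $x^\circ$ keeps the entries of $x$ on $T$ and its $K$ largest entries outside $T$.

### 2.2 Completely Perturbed $l_p$ Minimization

In [1, 2], the radius $\eta$ is a worst-case upper bound $\varepsilon'_{\Phi,K,y}$ for the total perturbation $\|Ex\|+\|e\|$. This bound is available when
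$$\|x-x_K\|+K^{-1/2}\|x-x_K\|_1<\sqrt{\tfrac{1-\delta_K}{1+\delta_K}}\,\|x_K\|. \tag{2.2}$$

**Theorem 2.2.1** ([1, Theorem 4.5.1]; see also [3]). *Let $T=\emptyset$, let $a>1$ with $aK$ an integer, and assume (2.2) and*
$$(1+\delta_{2aK})\big(1+\varepsilon_\Phi^{(2aK)}\big)^2<1+\frac1{1+\sqrt2\,a^{1/2-1/p}}. \tag{2.3}$$
*Then a solution $\hat x$ of (2.1) with $\eta=\varepsilon'_{\Phi,K,y}$ satisfies $\|\hat x-x\|^p\le C\eta^p+C'K^{p/2-1}\|x-x_K\|_p^p$ for explicit constants $C,C'$.*

The case $p=a=1$ is the condition of [2]. Huang et al. [4] treat low-rank matrices in the same model. Aldroubi, Chen and Powell [5] show that null space properties survive small perturbations.

### 2.3 Sharp Conditions Without Perturbation

For $E=0$ and $p=1$, the sharp conditions are $\delta_{tK}<\sqrt{(t-1)/t}$ for $t\ge4/3$ [6] and $\delta_{tK}<t/(4-t)$ for $t<4/3$ [7]. For $p<1$, Zhang and Li [8] found the sharp condition $\delta_{2K}<\zeta/(2-p-\zeta)$, where $\zeta>0$ solves $\frac p2\zeta^{2/p}+\zeta=1-\frac p2$. Song and Xia [9] give sufficient conditions of higher order.

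Any such threshold $\delta^*$ can be applied to a rescaled copy of $A$. With $\delta=\delta_L$ and $\varepsilon=\varepsilon_\Phi^{(L)}$, this gives recovery when
$$\frac{\sqrt{(1-\delta)/(1+\delta)}-\varepsilon}{1+\varepsilon}>\sqrt{\frac{1-\delta^*}{1+\delta^*}}. \tag{2.4}$$
The left side bounds the ratio of the smallest to the largest restricted singular value of $A$, and diagonal matrices attain it. We use (2.4) as the benchmark for what these sharp results imply under perturbation.

## 3 THE PERTURBATION THRESHOLD

### 3.1 Definition of the Threshold

Fix $0<p\le1$, $0\le\delta<1$ and $t,\tau>0$. Put
$$\rho^2=\frac{2\delta}{1+\delta},\qquad\theta=\frac{2(1-p)}{2-p},\qquad|q|_t^2=\min\{1,t\}\,q_1^2+(t-1)_+\,q_2^2\quad(q\in\mathbb R^2).$$
For $m>0$ we always write $\mu=m^{1-1/p}$, so that $(\mu^2/m)^\theta=\mu^2$. For $m\ge\max\{1,t-1\}$ define
$$R_t(m)=\max\{q_1+\mu q_2:\ 0\le q_2\le q_1,\ q_1^2+mq_2^2\le1,\ |q|_t\le\rho\},$$
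$$G_t(m)=\sqrt{1+\mu^2/m-R_t(m)^2},\qquad
W_\tau(m)=\begin{cases}(1+\mu)/\sqrt\tau,&\tau\le1+\mu,\\ \sqrt{1+\mu^2/(\tau-1)},&\tau\ge1+\mu.\end{cases}$$
The threshold and the stability constant are
$$\varepsilon^*(t,\tau)=\inf_m\frac{G_t(m)}{W_\tau(m)},\qquad
c(t,\tau,\varepsilon)=\inf_m\frac{G_t(m)-\varepsilon W_\tau(m)}{\sqrt{1+\mu^2/m}}, \tag{3.1}$$
with both infima over $m\ge\max\{1,t-1\}$.

These quantities describe a vector with $K$ entries equal to $1$ and $mK$ entries equal to $m^{-1/p}$, whose two parts have the same $l_p$ mass. After normalization, $G_t$ measures how short $\Phi$ can make this vector, and $\varepsilon W_\tau$ how far $E$ can move it.

### 3.2 Stability and Instance Optimality

Let $L=tK\ge2$ and $r=\tau K\ge1$ be integers with
$$r=L\qquad\text{or}\qquad r\le L\le2K. \tag{3.2}$$
Assume that
$$\begin{aligned}(1-\delta)\|u\|^2\le\|\Phi u\|^2&\le(1+\delta)\|u\|^2&&\text{if }|\operatorname{supp}u\setminus T|\le L,\\ \|Eu\|&\le\varepsilon\sqrt{1+\delta}\,\|u\|&&\text{if }|\operatorname{supp}u\setminus T|\le r.\end{aligned} \tag{3.3}$$
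This holds with $\delta=\delta_{|T|+L}$ and $\varepsilon=\varepsilon_\Phi^{(|T|+r)}$.

Set $t'=t$ if $t\ge2$, and $t'=t-1/K$ if $t<2$. The recovery condition is
$$\varepsilon<\varepsilon^*(t',\tau). \tag{3.4}$$
Write
$$c=c(t',\tau,\varepsilon),\qquad B=1+\max\{1,t^{-1/2}\},\qquad D=\frac Bc\Big(\frac{5B}{pc}\Big)^{1/p}.$$
Under (3.2) we have $W_\tau(m)^2\ge1+\mu^2/m$, so (3.4) gives $c\ge\varepsilon^*(t',\tau)-\varepsilon>0$.

**Theorem 3.2.1.** *Assume (3.2)–(3.4). Let $x$ be arbitrary and $\eta\ge\|e-Ex\|$. Every feasible point $z$ of (2.1) with $\|z_{T^c}\|_p\le\|x_{T^c}\|_p$, and in particular every solution, satisfies*
$$\|z-x\|\le\frac{4\eta}{c\sqrt{1+\delta}}+D\,\frac{\|x-x^\circ\|_p}{K^{1/p-1/2}}. \tag{3.5}$$
*If $x=x^\circ$, then*
$$\|z-x\|\le\frac{2\eta}{c\sqrt{1+\delta}}. \tag{3.6}$$

The radius may be as small as the actual discrepancy $\|e-Ex\|$. The next decoder does not need to know this discrepancy. It adapts the unsquared data penalty studied for $p=1$ in [10].

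**Theorem 3.2.2.** *Assume (3.2)–(3.4) and let $\lambda\ge2/c$. For every $x$ and $e$, each minimizer $\hat x$ of*
$$\|z_{T^c}\|_p^p+\lambda^pK^{1-p/2}\|\hat y-Az\|^p \tag{3.7}$$
*satisfies*
$$\|\hat x-x\|\le2\lambda D\big(\|e\|+\|Ex^\circ\|+\|\Phi(x-x^\circ)\|\big)+\|x-x^\circ\|.$$

**Remark 3.2.1.** By [11, Proposition 3.5], $\|\Phi v\|\le\sqrt{1+\delta}\,(\|v\|+\|v\|_1/\sqrt L)$ for all $v$. Theorem 3.2.2 therefore involves only the $l_1$ and $l_2$ norms of the tail, even when $p<1$.

**Remark 3.2.2.** The correction for $t<2$ disappears as $L\to\infty$. For $0\le q_2\le q_1$ we have $|q|_t^2\le(t/t')|q|_{t'}^2$. Hence $R_{t'}^2\le(t/t')R_t^2\le R_t^2+2/(L-1)$. Since $W_\tau\ge\max\{1,\tau^{-1/2}\}$,
$$\varepsilon^*(t',\tau)\ge\varepsilon^*(t,\tau)-\sqrt{2\min\{1,\tau\}/(L-1)}.$$

### 3.3 Derivation of the Error Bounds

Writing a tail as an average of sparse vectors is the method of Cai and Zhang [6]. Its $l_p$ form, including the Hölder step (3.9), is due to Zhang and Li [8]. We generate the average by pivotal sampling [12], also known as dependent rounding [13]. Controlling the variance through very sparse vectors is related to Oliveira's transfer principle [14].

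**Lemma 3.3.1.** *Let $v\in\mathbb R^N$ and let $\pi_i\in(0,1]$ for $i\in\operatorname{supp}v$. There is a random vector $u$, supported in $\operatorname{supp}v$ and with at most $\lceil\sum\pi_i\rceil$ nonzero entries, such that $\mathbb Eu=v$ and $\mathbb E\|u\|^2=\sum v_i^2/\pi_i$. Moreover,*
$$\mathbb E\|\Psi(u-v)\|^2\le\mathbb E\|u\|^2-\|v\|^2$$
*for every matrix $\Psi$ that does not lengthen any $2$-sparse vector.*

*Proof.* Start a random walk at the point $\pi$ of the unit cube. While two coordinates $i,j$ lie in $(0,1)$, move parallel to $e_i-e_j$ to one of the two boundary points on that line, choosing the probabilities so that the step has mean zero. If a single fractional coordinate remains, round it to $0$ or $1$ by a mean-zero step.

Each step fixes a coordinate. The walk therefore ends at a $0$–$1$ vector $\chi$ with $\mathbb E\chi=\pi$ and $\sum\chi_i\le\lceil\sum\pi_i\rceil$. Put $u_i=v_i\chi_i/\pi_i$. The moment formulas follow.

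The vector $u-v$ is a sum of $2$-sparse martingale differences $\Delta_k$. By their orthogonality,
$$\mathbb E\|\Psi(u-v)\|^2=\sum_k\mathbb E\|\Psi\Delta_k\|^2\le\sum_k\mathbb E\|\Delta_k\|^2=\mathbb E\|u\|^2-\|v\|^2.\qquad\square$$

In the next two lemmas we assume (3.2)–(3.4) and divide $\Phi$, $E$ and $A$ by $\sqrt{1+\delta}$. On the respective sparse vectors, (3.3) becomes
$$0\le\|u\|^2-\|\Phi u\|^2\le\rho^2\|u\|^2,\qquad\|Eu\|\le\varepsilon\|u\|. \tag{3.8}$$
For a vector $h$ and a set $S\subset T^c$ with $|S|\le K$, write
$$J=(T\cup S)^c,\qquad U=\|h_{T\cup S}\|,\qquad V=K^{1/2-1/p}\|h_J\|_p.$$

**Lemma 3.3.2.** *If $V\le U$ and $\|h_J\|_\infty\le U/\sqrt K$, then $\|Ah\|\ge c\|h\|$.*

*Proof.* **Step 1: reduction.** If $U=0$, then $h=0$. Otherwise scale so that $U=\sqrt K$. Then $|h_i|\le1$ on $J$ and $\sum_J|h_i|^p\le K$.

Let $w$ be the restriction of $h$ to those $i\in J$ with $(t-1)|h_i|^p\le1$, and put $g=h-w$. For $t\le2$ we have $w=h_J$.

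We may assume $w\ne0$. Indeed, replacing $\Phi,E$ by $\Phi\oplus1,E\oplus0$ preserves (3.8). We can then shrink $h_J$ slightly, put a tiny entry in the new coordinate, and pass to the limit at the end.

Since $2-p=p(1-\theta)+2\theta$ and $\|g\|^2\ge K$, Hölder's inequality gives
$$\sum_i|w_i|^{2-p}\le K^{1-\theta}\|w\|^{2\theta}\le\Gamma:=\|g\|^{2-2\theta}\|w\|^{2\theta}. \tag{3.9}$$
Steps 2–4 will produce $X$ and $m\ge\max\{1,t-1\}$ such that
$$\|g\|\le X,\qquad\|w\|^2\le X^2\mu^2/m,\qquad\|\Phi h\|\ge XG_{t'}(m). \tag{3.10}$$
The first two inequalities imply $\Gamma\le X^2\mu^2$.

**Step 2: a problem in the plane.** Call a random pair $(u_1,u_2)$ an $(\alpha,\beta)$-*splitting* if it has the following properties.

1. The supports of $u_1$ and $u_2$ are disjoint and together contain at most $L$ indices outside $T$.
2. $\mathbb E\|u_1\|^2\le\|g\|^2/\alpha$ and $\mathbb E\|u_2\|^2\le\Gamma/\beta$.
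3. There are numbers $0\le\sigma_1\le\mathbb E\|u_1\|^2-\|g\|^2$ and $0\le\sigma_2\le\mathbb E\|u_2\|^2-\|w\|^2$ such that, for all $s\in\mathbb R^2$,
$$\mathbb E\|\Phi(s_1u_1+s_2u_2)\|^2=\|\Phi(s_1g+s_2w)\|^2+\sigma_1s_1^2+\sigma_2s_2^2.$$

Independent samples of $g$ and $w$ from Lemma 3.3.1 have property 3. A probabilistic mixture of two splittings is again a splitting, with $1/\alpha$, $1/\beta$, $\sigma_1$ and $\sigma_2$ averaged.

Given a splitting, put
$$X^2=\mathbb E\|u_1\|^2-\sigma_1\ge\|g\|^2,\qquad Z^2=\mathbb E\|u_2\|^2-\sigma_2\ge\|w\|^2.$$
Define $m>0$ by $Z^2/X^2=m^{1-2/p}=\mu^2/m$. The first two inequalities of (3.10) then hold. Also $Z^2\le\Gamma/\beta\le X^2\mu^2/\beta$, so $m\ge\beta$.

Consider the quadratic form $Q(s)=\mathbb E(\|u\|^2-\|\Phi u\|^2)$, where $u=s_1u_1+s_2u_2$. Property 3 gives
$$Q(s)=X^2s_1^2+Z^2s_2^2-\|\Phi(s_1g+s_2w)\|^2\le X^2\big(s_1^2+\mu^2s_2^2/m\big). \tag{3.11}$$
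Properties 1 and 2, together with (3.8), give
$$0\le Q(s)\le\rho^2X^2\big(s_1^2/\alpha+\mu^2s_2^2/\beta\big). \tag{3.12}$$

Since $Q$ is positive semidefinite, Cauchy–Schwarz provides a linear form $f(s)=X(q_1s_1+\mu q_2s_2)$ with $f^2\le Q$ and $f(1,1)=\sqrt{Q(1,1)}$. By (3.11) and (3.12), its coefficients satisfy
$$q_1^2+mq_2^2\le1,\qquad\alpha q_1^2+\beta q_2^2\le\rho^2. \tag{3.13}$$
Let $\bar q$ maximize $q_1+\mu q_2$ subject to (3.13). Taking $s=(1,1)$ in (3.11) yields
$$\|\Phi h\|^2\ge X^2\big(1+\mu^2/m-(\bar q_1+\mu\bar q_2)^2\big).$$
Thus (3.10) follows from any splitting for which
$$m\ge\max\{1,t-1\},\qquad0\le\bar q_2\le\bar q_1,\qquad|\bar q|_{t'}\le\rho. \tag{3.14}$$

If $\rho>0$, the set (3.13) is strictly convex. Hence $\bar q$ is unique and depends continuously on $(m,\alpha,\beta)$. There are Lagrange multipliers $\lambda_1,\lambda_2\ge0$ with
$$1=\bar q_1(\lambda_1+\lambda_2\alpha),\qquad\mu=\bar q_2(\lambda_1m+\lambda_2\beta).$$
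Consequently $\bar q\ge0$, and
$$m\ge1,\ \alpha\le\beta\ \Longrightarrow\ \bar q_2\le\bar q_1;\qquad m=1,\ \alpha\ge\beta\ \Longrightarrow\ \bar q_2\ge\bar q_1. \tag{3.15}$$
If $\rho=0$, then $\bar q=0$ and these conclusions are immediate.

**Step 3: the case $t\ge2$.** Take $u_1=g$. Obtain $u_2$ from $w$ by Lemma 3.3.1 with $\pi_i=(t-1)|w_i|^p$.

If $g$ has $j$ nonzero entries in $J$, each satisfies $(t-1)|h_i|^p>1$. Therefore $\sum\pi_i\le L-K-j$. By (3.9), the pair is a $(1,t-1)$-splitting. Now $m\ge t-1\ge1$, and (3.13) and (3.15) give (3.14).

**Step 4: the case $t<2$.** Here $\|g\|^2=K$ and $\|w\|^2\le K$, so $\Gamma\le K$.

For integers $1\le i,j\le K$ with $i+j\le L$, let $u_1$ be $h_T$ plus a sample of $h_S$ with probabilities $i/K$. Let $u_2$ be an independent sample of $w$ with probabilities $(j/K)|w_l|^p$. This is an $(i/K,j/K)$-splitting.

Put $k=\lfloor L/2\rfloor$ and list the pairs
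$$(k,k),\qquad\text{then}\quad(i,L-i)\quad\text{for }i=L-k,\dots,\min\{K,L-1\}.$$
Join consecutive splittings by mixtures. Along the resulting path, $m$, $\alpha$, $\beta$ and $\bar q$ vary continuously. We always have $\alpha\ge\beta$. We also have $\alpha+\beta\ge t'$, because the coordinatewise minima of consecutive pairs sum to at least $L-1$.

Suppose $m\le1$ at the start. Then $Z\ge X\ge\sqrt K$ and $\alpha=\beta\ge t'/2$, so
$$\|\Phi h\|^2=X^2+Z^2-Q(1,1)\ge2K-\rho^2(K+\Gamma)/\alpha\ge K(2-4\rho^2/t').$$
The point $q_1=q_2=\min\{1/\sqrt2,\rho/\sqrt{t'}\}$ shows that $G_{t'}(1)^2\le(2-4\rho^2/t')_+$. Thus (3.10) holds with $(X,m)$ replaced by $(\sqrt K,1)$.

Suppose instead that $m>1$ at the start, where (3.15) gives $\bar q_2\le\bar q_1$. Stop at the first point of the path with $\bar q_2=\bar q_1$, or at its end if there is none. By the second implication in (3.15), $m$ cannot pass below $1$ before we stop. There are two possibilities.

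- If $\bar q_2=\bar q_1$, then $|\bar q|_{t'}^2=t'\bar q_1^2\le(\alpha+\beta)\bar q_1^2\le\rho^2$.
- At the end of the path, $\alpha\ge\min\{1,t'\}$ and $\beta\ge(t'-1)_+$, so again $|\bar q|_{t'}\le\rho$.

In both cases (3.14) holds.

**Step 5: the perturbation.** We construct a random vector $u$ with mean $h$, at most $r$ nonzero entries outside $T$, and $\mathbb E\|u\|^2\le X^2W_\tau(m)^2$.

If $t>2$, then $r=L$. The vector $u=u_1+u_2$ of Step 3 works, since $\mathbb E\|u\|^2\le X^2(1+\mu^2/(t-1))$.

If $t\le2$, put $\alpha'=\min\{1,\tau/(1+\mu)\}$ and $\beta'=\tau-\alpha'$. Both lie in $(0,1]$. Keep $h_T$, and apply Lemma 3.3.1 to $h_{T^c}$ with probabilities $\alpha'$ on $S$ and $\beta'|h_i|^p$ on $J$. These sum to at most $r$, and
$$\mathbb E\|u\|^2\le X^2(1/\alpha'+\mu^2/\beta')=X^2W_\tau(m)^2.$$

In either case, $\|Eh\|\le\mathbb E\|Eu\|\le\varepsilon XW_\tau(m)$. With (3.10), this gives
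$$\|Ah\|\ge X\big(G_{t'}(m)-\varepsilon W_\tau(m)\big)\ge cX\sqrt{1+\mu^2/m}\ge c\|h\|.\qquad\square$$

**Lemma 3.3.3.** *For every $h$, if $S$ indexes its $K$ largest entries outside $T$, then*
$$c\|h\|\le\|Ah\|+B(V-U)_+. \tag{3.16}$$
*Moreover, $c\le1$.*

*Proof.* Letting $m\to\infty$ in (3.1) gives
$$c+\varepsilon\max\{1,\tau^{-1/2}\}\le1. \tag{3.17}$$
The choice of $S$ gives $\|h_J\|_\infty\le U/\sqrt K$, so Lemma 3.3.2 covers the case $V\le U$.

Let $V>U$. Sample $h_J$ with probabilities $\gamma(\sqrt K|h_i|/V)^p$, where $0<\gamma\le1$. They sum to $\gamma K$, and the sample has second moment at most $V^2/\gamma$. The choices $\gamma=1$, $\min\{1,t\}$ and $\min\{1,\tau\}$ give, respectively,
$$\|h_J\|\le V,\qquad\|\Phi h_J\|\le\max\{1,t^{-1/2}\}V,\qquad\|Eh_J\|\le\varepsilon\max\{1,\tau^{-1/2}\}V.$$
Apply Lemma 3.3.2 to $h-(1-U/V)h_J$. The triangle inequality gives
$$c\|h\|\le\|Ah\|+(1-U/V)\big(c\|h_J\|+\|Ah_J\|\big).$$
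By (3.17), the last term is at most $B(V-U)$. $\square$

We now restore the original scaling, so $\|Ah\|$ in (3.16) becomes $\|Ah\|/\sqrt{1+\delta}$.

*Proof of Theorem 3.2.1.* Put $h=z-x$. Since $\hat y-Ax=e-Ex$, we have $\|Ah\|\le2\eta$.

Let $S_0$ index the entries outside $T$ kept in $x^\circ$. Subadditivity of $|\cdot|^p$ and the inequality $\|z_{T^c}\|_p\le\|x_{T^c}\|_p$ give
$$\|h_{(T\cup S_0)^c}\|_p^p\le\|h_{S_0}\|_p^p+2\|x-x^\circ\|_p^p.$$
This remains true when $S_0$ is replaced by the set $S$ of Lemma 3.3.3. Hölder's inequality then gives
$$V^p\le U^p+2\sigma^p,\qquad\sigma=K^{1/2-1/p}\|x-x^\circ\|_p.$$
If $\sigma=0$, (3.16) gives (3.6).

In general, put $d=c/(2B)\le1/4$. If $V\le(1+d)U$, then $B(V-U)_+\le c\|h\|/2$, and (3.5) follows from (3.16). Otherwise,
$$2\sigma^p\ge\big(1-(1+d)^{-p}\big)V^p\ge\frac{pd}{1+d}V^p\ge\frac{2pc}{5B}V^p.$$
Hence $BV/c\le D\sigma$, and (3.16) again gives (3.5). $\square$

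*Proof of Theorem 3.2.2.* Put $h=\hat x-x^\circ$, $\nu=\|\hat y-Ax^\circ\|$ and $\hat\nu=\|\hat y-A\hat x\|$. Comparing (3.7) at $\hat x$ and $x^\circ$ gives, as above,
$$V^p\le U^p+\lambda^p(\nu^p-\hat\nu^p).$$
Since $U\le\|h\|$, (3.16) implies $U\le\kappa V+(\nu+\hat\nu)/c$ with $\kappa=B/(B+c)$. Taking $p$th powers and combining the two inequalities,
$$(1-\kappa^p)V^p+(\lambda^p-c^{-p})\hat\nu^p\le2\lambda^p\nu^p.$$
Here $1-\kappa^p\ge p(1-\kappa)\ge2pc/(3B)$, and $\lambda^p-c^{-p}\ge(1-2^{-p})\lambda^p\ge p\lambda^p/2$. Therefore
$$V\le\lambda\big(3B/(pc)\big)^{1/p}\nu,\qquad\hat\nu\le(4/p)^{1/p}\nu.$$
Now (3.16) gives $\|h\|\le(\nu+\hat\nu+BV)/c\le2\lambda D\nu$. The claim follows because $\hat y-Ax^\circ=e-Ex^\circ+\Phi(x-x^\circ)$. $\square$

### 3.4 Sharpness

**Theorem 3.4.1.** *Fix $0<p\le1$, $0\le\delta<1$ and $t,\tau>0$, and let $T=\emptyset$. Each statement below holds for all sufficiently large $K$ such that $L=tK$ and $r=\tau K$ are integers.*

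*(i) Let $\varepsilon>\varepsilon^*(t,\tau)$. There are matrices with $\delta_L\le\delta$ and $\varepsilon_\Phi^{(r)}\le\varepsilon$, a $K$-sparse vector $x$, and a vector $z$ such that*
$$Ex=0,\qquad Az=\Phi x,\qquad\|z\|_p<\|x\|_p.$$
*Thus, for $e=0$, the signal $x$ solves neither (2.1) with $\eta=0$ nor (3.7) with any $\lambda$. If $\delta>0$, one can take any $N\ge CK$ and have $M\le CK\log(N/K)$, with $C$ independent of $K$ and $N$.*

*(ii) Let $\varepsilon<\varepsilon^*(t,\tau)$ and $c'>c(t,\tau,\varepsilon)$. Under (3.3), inequality (3.6) with $c'$ in place of $c$ can fail for a $K$-sparse feasible $x$ and a feasible $z$ with $\|z\|_p<\|x\|_p$.*

Rank-one deformations of the identity were used for $E=0$ in [6, 15]. The perturbation below is built from the dual of the $r$-support norm [16]. It follows the usual rank-one construction for the distance to ill-posedness, which is discussed for sparse recovery in [17].

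*Proof.* Fix $m\ge\max\{1,t-1\}$, and let $q$ attain $R_t(m)$. Choose $\xi_1\ge\xi_2>0$ with
$$|(\xi_1,\xi_2)|_\tau=1,\qquad\xi_1+\mu\xi_2=W_\tau(m).$$
To do so, take $\xi_2/\xi_1=1$ if $\tau\le1+\mu$, and $\xi_2/\xi_1=\mu/(\tau-1)$ otherwise.

Split the coordinates into blocks of sizes $1$, $K-1$ and $n=\lfloor mK\rfloor$. Define vectors by their constant values on these blocks:
$$h=\Big(0;\,1;\,\big(\tfrac{K-2}n\big)^{1/p}\Big),\qquad x=(K-1;\,1;\,0),$$
$$v=K^{-1/2}(0;\,q_1;\,q_2),\qquad\xi=K^{-1/2}(-\xi_1;\,\xi_1;\,\xi_2).$$
Then $\langle\xi,x\rangle=0$, and $z=x-h$ satisfies $\|z\|_p^p=\|x\|_p^p-1$.

We have $\|v\|\le1$, and any $L$ entries of $v$ have norm at most $|q|_t\le\rho$. Hence
$$\Phi=\sqrt{1+\delta}\,(I-vv^{\mathsf T})^{1/2}$$
has $\delta_L\le\delta$. Its first column shows that $\|\Phi\|^{(r)}=\sqrt{1+\delta}$. Likewise, any $r$ entries of $\xi$ have norm at most $1$. As $K\to\infty$,
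$$\frac{\|h\|^2}K\to1+\frac{\mu^2}m,\qquad\frac{\|\Phi h\|}{\sqrt{(1+\delta)K}}\to G_t(m),\qquad\frac{\langle\xi,h\rangle}{\sqrt K}\to W_\tau(m). \tag{3.18}$$

(i) Choose $m$ with $G_t(m)<\varepsilon W_\tau(m)$, and put $E=-(\Phi h)\xi^{\mathsf T}/\langle\xi,h\rangle$. Then $Ah=0$ and $Ex=0$, so $Az=\Phi x$. By (3.18), $\varepsilon_\Phi^{(r)}\le\varepsilon$ for large $K$.

Suppose $\delta>0$. Since $G_t(m)$ is continuous in $\delta$, the construction also works with slightly smaller values of $\delta$ and $\varepsilon$. Carry it out in $\mathbb R^N$ by padding the four vectors with zeros. The matrices $\Phi$ and $E$ map $\max\{L,r\}$-sparse vectors to $n_0$-sparse vectors, where $n_0=K+n+\max\{L,r\}=O(K)$.

For each $\gamma>0$ and $N\ge2n_0$, there is a matrix $\Psi$ with $O_\gamma(n_0\log(N/n_0))$ rows whose RIC of order $n_0$ is at most $\gamma$ [18]. For a small fixed $\gamma$, the pair $\Psi\Phi,\Psi E$ has all the required properties.

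(ii) Choose $m$ so that the second quotient in (3.1) is less than $c'$, and put
$$E=-\varepsilon\sqrt{1+\delta}\,\frac{\Phi h}{\|\Phi h\|}\,\xi^{\mathsf T}.$$
Then (3.3) holds, and (3.18) gives $0<\|Ah\|<c'\sqrt{1+\delta}\,\|h\|$ for large $K$. Take $e=Ex-Ah/2$ and $\eta=\|Ah\|/2$. Both $x$ and $z$ are feasible, and $\|z-x\|>2\eta/(c'\sqrt{1+\delta})$. $\square$

**Remark 3.4.1.** For $\tau\le1$ we have $\varepsilon^*(t,\tau)=\sqrt\tau\,\varepsilon^*(t,1)$. In the example for $\tau=1$, the nonzero entries of $\xi$ have equal magnitude, so $\|E\|^{(r)}=\sqrt{r/K}\,\|E\|^{(K)}$ for every $r\le K$. For $L\le2K$, the threshold is therefore asymptotically sharp also when $r=1$, that is, when only the column norms of $E$ are bounded.

**Remark 3.4.2.** Part (i) excludes every error bound for these decoders that vanishes when $x$ is $K$-sparse and $\|Ex\|+\|e\|=0$. It does not concern weaker bounds stated only in terms of the worst-case radius $\varepsilon'_{\Phi,K,y}$.

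## 4 EXPLICIT VALUES AND COMPARISON

The following formulas are derived in Appendix A.

**Proposition 4.1.** *In (a) and (b), let $t=\tau\ge2$ and $b=t-1$.*

*(a) The inequality $\varepsilon<\varepsilon^*$ holds whenever*
$$(1+\delta)(1+\varepsilon)<1+(1+b^{1-2/p})^{-1/2}. \tag{4.1}$$

*(b) Let $\omega\in(0,1)$ solve $1-\omega=(1-\theta)\theta^{2/p-2}(\omega/b)^{2/p-1}$, with $0^0=1$. Then $\omega-\rho^2\le(\varepsilon^*)^2\le1-\rho^2$, and*
$$\varepsilon^*=\sqrt{\omega-\frac{2\delta}{1+\delta}}\qquad\text{whenever}\qquad\frac{2\delta}{1+\delta}\le\frac{\theta\omega}{1-(1-\theta)\omega}. \tag{4.2}$$

*(c) If $p=t=\tau=1$ and $\delta<1/3$, then $\varepsilon^*=(1-3\delta)/(2\sqrt{1-\delta^2})$.*

**Remark 4.1.** Take $t=2a$, so that $b\ge a$. Then (2.3) implies (4.1), and Theorem 3.2.1 allows $\eta=\varepsilon'_{\Phi,K,y}$. We thus recover the estimate of Theorem 2.2.1, with different constants, under a strictly weaker matrix condition. For any radius $\eta\ge\|e-Ex\|$, the restriction (2.2) is unnecessary.

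**Remark 4.2.** Condition (2.3) forces $\varepsilon<\sqrt2-1$ for all $p$ and $a$. In contrast, $\omega\to1$ as $p\to0$ or $t\to\infty$. Hence $\varepsilon^*$ tends to $\sqrt{(1-\delta)/(1+\delta)}$, the level at which $E$ can erase a column of $\Phi$.

Table 4.1 lists the perturbation levels tolerated at order $L=r=2K$, rounded to two decimals. The fourth column uses the sharp thresholds of [6, 8]. The last column comes from (4.2), which for $p=1/2$ applies to all $\delta\le0.73$.

Table 4.1: Tolerated values of $\varepsilon_\Phi^{(2K)}$

| $p$ | $\delta_{2K}$ | (2.3) at $a=1$ | Benchmark (2.4) | Threshold $\varepsilon^*$ |
|---|---|---|---|---|
| 1 | 0 | 0.19 | 0.41 | **0.71** |
| 1/2 | 0 | 0.19 | 0.57 | **0.95** |
| 1/2 | 0.2 | 0.09 | 0.42 | **0.75** |
| 1/2 | 0.5 | none | 0.24 | **0.48** |

## 5 CONCLUSION

For the orders in (3.2), formula (3.1) gives the large-sparsity threshold up to which $l_p$ minimization has error controlled by the actual perturbation of the data. Below it, we obtained bounds for arbitrary signals and partially known supports, including one for a decoder that does not use the noise level. Above it, an error-free measurement vector can be decoded incorrectly.

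We have not settled the boundary case $\varepsilon=\varepsilon^*$ or orders outside (3.2), and the tail constant $D$ is not optimized. The results make no claim about the cost of computing minimizers when $p<1$.

## LIST OF REFERENCES

[1] T. İnce. (2012). *Nonconvex $l_p$ Minimization for Compressed Sensing under General Perturbations.* Ph.D. thesis, University of Gaziantep.

[2] M. A. Herman and T. Strohmer. (2010). General deviants: An analysis of perturbations in compressed sensing. *IEEE J. Sel. Top. Signal Process.*, 4.

[3] T. Ince and A. Nacaroglu. (2014). On the perturbation of measurement matrix in non-convex compressed sensing. *Signal Process.*, 98.

[4] J. Huang, W. Wang, F. Zhang and J. Wang. (2020). The perturbation analysis of nonconvex low-rank matrix robust recovery. arXiv:2006.06283.

[5] A. Aldroubi, X. Chen and A. M. Powell. (2012). Perturbations of measurement matrices and dictionaries in compressed sensing. *Appl. Comput. Harmon. Anal.*, 33.

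[6] T. T. Cai and A. Zhang. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 60.

[7] R. Zhang and S. Li. (2018). A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$. *IEEE Trans. Inf. Theory*, 64.

[8] R. Zhang and S. Li. (2019). Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. *Appl. Comput. Harmon. Anal.*, 47.

[9] C.-B. Song and S.-T. Xia. (2013). Sparse signal recovery by $\ell_q$ minimization under restricted isometry property. arXiv:1310.2410.

[10] H. B. Petersen and P. Jung. (2022). Robust instance-optimal recovery of sparse signals at unknown noise levels. *Inf. Inference*, 11.

[11] D. Needell and J. A. Tropp. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26.

[12] J.-C. Deville and Y. Tillé. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85.

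[13] A. Srinivasan. (2001). Distributions on level-sets with applications to approximation algorithms. *Proc. FOCS*.

[14] R. I. Oliveira. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166.

[15] M. E. Davies and R. Gribonval. (2009). Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory*, 55.

[16] A. Argyriou, R. Foygel and N. Srebro. (2012). Sparse prediction with the $k$-support norm. *Proc. NIPS*.

[17] V. Roulet, N. Boumal and A. d'Aspremont. (2020). Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference*, 9.

[18] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28.

## APPENDIX A: DERIVATION OF PROPOSITION 4.1

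We omit the subscripts and arguments of $R$, $G$ and $W$. In (a) and (b) we have $m\ge b$ and $W^2=1+\mu^2/b\le1+b^{1-2/p}$.

(a) Let $q$ attain $R$, and put $\tilde q=(q_1,\sqrt m\,q_2)$. Apply Cauchy–Schwarz for the positive semidefinite matrix $I-\tilde q\tilde q^{\mathsf T}$ to the vectors $(1,0)$ and $(1,\mu/\sqrt m)$. This gives $G\ge1-q_1R$.

In the variables $(q_1,\sqrt b\,q_2)$, the quadratic form $q_1^2+\mu q_1q_2$ has largest eigenvalue $(1+W)/2$. Hence $q_1R\le\rho^2(1+W)/2$, and
$$\frac GW\ge\frac{1/W-\delta}{1+\delta}\ge\frac{(1+b^{1-2/p})^{-1/2}-\delta}{1+\delta}.$$
The last expression exceeds $\varepsilon$ exactly when (4.1) holds.

(b) Put $y=\mu^2/m$, so that $\mu^2=y^\theta$. The function
$$F(y)=1+y-\omega(1+y^\theta/b)$$
is convex. For $p<1$, its minimum is at $y_0=(\theta\omega/b)^{2/p-1}$, which corresponds to $m_0=b/(\theta\omega)\ge b$. The equation for $\omega$ says that
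$$F(y_0)=1-\omega-(1-\theta)y_0/\theta=0.$$
For $p=1$, we have $\omega=b/(1+b)$ and $F(y)=y$. In both cases, $\inf_m(1+y)/W^2=\omega$.

Cauchy–Schwarz gives $R\le\rho W$, so $(\varepsilon^*)^2\ge\omega-\rho^2$. We have $R=\rho W$ whenever $q=(\rho/W)(1,\mu/b)$ satisfies $q_1^2+mq_2^2\le1$. This always holds at $m=b$, which gives $(\varepsilon^*)^2\le1-\rho^2$.

At $m=m_0$ we have $\mu^2/b=(1-\omega)/((1-\theta)\omega)$, and substitution gives
$$q_1^2+m_0q_2^2=\rho^2\,\frac{1-(1-\theta)\omega}{\theta\omega}.$$
This proves (4.2) for $p<1$. For $p=1$, the condition in (4.2) forces $\rho=0$. Then $R=0$ and $(\varepsilon^*)^2=\omega$.

(c) Here $\mu=1$, $W=2$ and $\rho^2<1/2$. If $\rho=0$, then $\inf G=1$. Otherwise put $m_1=\rho^{-2}-1$.

- For $1\le m\le m_1$, we have $R=2\rho$, and $G^2=1+1/m-4\rho^2$ decreases in $m$.
- For $m\ge m_1$, the maximizer is $q=(\rho,\sqrt{(1-\rho^2)/m})$, and $G=\sqrt{1-\rho^2}-\rho/\sqrt m$ increases in $m$.

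The infimum is therefore attained at $m_1$, and
$$\varepsilon^*=\frac{1-2\rho^2}{2\sqrt{1-\rho^2}}=\frac{1-3\delta}{2\sqrt{1-\delta^2}}.\qquad\square$$
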